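# OVERIDENTIFICATION OF LONG-TERM TREATMENT EFFECTS WHEN LATENT PROPENSITY SCORES ADD UP

Claude

*Autonomous unpublished manuscript*

Under latent unconfoundedness, a short-term experiment and an observational sample identify a long-term treatment effect through two latent propensity scores, one for each treatment arm. This model is known to be locally just-identified. We ask what changes if the two scores add up to one, as they must when the short-term outcomes reveal a common confounder. We show that the model then has infinitely many overidentifying restrictions, indexed by proper scoring rules. We characterize its observable implications, tangent space, and efficiency bound, and construct an efficient estimator and a consistent specification test. The bound can be smaller than the existing one by an arbitrarily large factor, and it can decrease whenever experimental units are moved from control to treatment. With three or more arms and scores that vary in two dimensions, the model is again locally just-identified.

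*Keywords and phrases:* Data Combination, Latent Unconfoundedness, Overidentification, Semiparametric Efficiency.

## 1. Introduction

Experiments often end before the outcomes of greatest interest are realized. Athey, Chetty and Imbens (2020) propose using the short-term outcomes of an experiment to remove selection bias from observational data on long-term outcomes. Their assumption, latent unconfoundedness, is motivated by the idea that the same unobserved variables confound both outcomes. Chen and Ritzwoller (2023) derive the efficiency bound in this model and prove that its influence function is unique. Hence no regular and asymptotically linear estimator improves on another, and no specification test has local power.

That influence function contains two *latent propensity scores*. The first is the probability of selecting treatment given the treated short-term potential outcome. The second is the probability of selecting control given the untreated one. Ordinary propensity scores add up to one by definition. These two condition on different variables, so they need not.

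In this paper, we ask what is gained if they do. The restriction involves two potential outcomes that are never observed together, so it may appear to have no empirical content. In fact, it changes what can be tested, how precisely effects can be estimated, and how experiments should be designed.

Section 2 shows that adding up is necessary if the method is to be valid for every outcome driven by the confounder. It also gives the full observable content of the restriction: one identified scalar must have the same conditional distribution in both arms of the experiment.

Section 3 contains the main results. We find every influence function in the restricted model and identify the efficient one. With constant treatment effects, the bound falls strictly whenever the observational comparison is biased. When treatment is rare in the observational population, the bound can be strictly decreasing in the treated share of the experiment, although the bound of Chen and Ritzwoller diverges as that share approaches one. We then show that the overidentification disappears with three or more arms, under a support condition. Section 4 gives an efficient estimator and a test.

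Recent work retains the just-identified formulation. Liu, Liu, Sasaki and Zhang (2026) extend its efficiency theory to quantiles. Chen and Xie (2026) contrast it with the proxy model of Imbens, Kallus, Mao and Wang (2022), which they show can be overidentified. That model requires three groups of short-term outcomes and a bridge function, whereas one scalar short-term outcome suffices here. Park and Sasaki (2024) and Kawato (2026a) justify latent unconfoundedness through invertibility of short-term outcomes in a confounder. Obradović (2024) studies what the experiment contributes to identification under other assumptions. To our knowledge, the adding-up restriction has not been studied.

The nearest analogue is rank invariance (Chernozhukov and Hansen, 2005), which also has testable implications (Dong and Shen, 2018; Frandsen and Lefgren, 2018). Adding up is weaker. It applies to vector outcomes, uses no ordering, and links the arms only through an unknown index. Our moment functions use Savage's (1971) representation of proper scoring rules, whose connection to divergences between distributions is well known (Nguyen, Wainwright and Jordan, 2009).

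Section 5 concludes. All proofs are in Appendix A.

## 2. Problem Formulation

### 2.1. Data

Each unit has covariates $X\in\mathbb R^p$, a treatment $W\in\{0,1\}$, short-term potential outcomes $S(w)\in\mathbb R^d$, and long-term potential outcomes $Y(w)\in\mathbb R$. Write $S=S(W)$ and $Y=Y(W)$. The indicator $G$ equals one in the observational sample and zero in the experiment. We observe $n$ independent copies of $B=(GY,S,W,G,X)\sim P$.

Set $Z=o$ if $G=1$ and $Z=W$ if $G=0$. Define
$$\lambda_z(x)=P(Z=z\mid X=x),\qquad \gamma=\lambda_o,\qquad \pi=P(G=1).$$
The estimand is $\tau=\mathbb E[Y(1)-Y(0)\mid G=1]$. We write $\|\cdot\|$ for the $L^2(P)$ norm and $L^2_0(P)$ for the mean-zero functions in $L^2(P)$.

### 2.2. Latent Unconfoundedness

The baseline model is that of Athey et al. (2020), with overlap and bounded outcomes.

**Assumption 2.1** (Latent Unconfoundedness).

1. $W\perp (Y(0),Y(1),S(0),S(1))\mid X,G=0$.
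2. $G\perp (Y(0),Y(1),S(0),S(1))\mid X$.
3. $W\perp Y(w)\mid S(w),X,G=1$ for each $w$.
4. The $Y(w)$ are bounded. For some $\varepsilon>0$, each $\lambda_z$ and each latent propensity score
$$q_w(s,x)=\Pr(W=w\mid S(w)=s,X=x,G=1)$$
takes values in $[\varepsilon,1-\varepsilon]$.

Let $p_w(\cdot\mid x)$ be the law of $S(w)$ given $X=x$, which the experiment identifies. The score $q_w$ is then identified by
$$P(W=w,S\in ds\mid X=x,G=1)=q_w(s,x)\,p_w(ds\mid x).\tag{2.1}$$
Put $\mu_w(s,x)=\mathbb E[Y\mid S=s,W=w,X=x,G=1]$ and $\bar\mu_w(x)=\int\mu_w(s,x)\,p_w(ds\mid x)$. Then
$$\tau=\mathbb E[\bar\mu_1(X)-\bar\mu_0(X)\mid G=1].\tag{2.2}$$
With $\omega_w=\mathbf 1\{Z=w\}\gamma(X)/\lambda_w(X)$, and with all functions evaluated at $(S,X)$, define
$$\xi=G\Big\{\frac{(2W-1)(Y-\mu_W)}{q_W}+\bar\mu_1-\bar\mu_0\Big\}+\omega_1(\mu_1-\bar\mu_1)-\omega_0(\mu_0-\bar\mu_0).$$
Chen and Ritzwoller (2023, Theorems 3.1 and 3.2) show that $\psi=(\xi-G\tau)/\pi$ is the only influence function for $\tau$ in this model. We denote their bound by $V^*=\mathbb E[\psi^2]$.

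### 2.3. Adding Up

We study the following additional restriction.

**Assumption 2.2** (Adding Up). $q_0(S(0),X)+q_1(S(1),X)=1$ almost surely.

Let $u_1=q_1$, $u_0=1-q_0$, and $U_w=u_w(S(w),X)$. Both $U_0$ and $U_1$ are conditional probabilities of selecting treatment, and Assumption 2.2 says that they agree.

The assumption holds if $S(0)$ and $S(1)$ determine each other given $X$. This is so under rank invariance and in the control function example of Athey et al. (2020, Section 2.3). It also allows $S(0)$ and $S(1)$ to be independent given $X$ and the common score.

Let $\mathcal P$ be the set of laws of $B$ generated under Assumptions 2.1 and 2.2. The variable $U=u_W(S,X)$ is an identified function of the data. For $t\in[0,1]$, define
$$M(t,x)=P(U>t\mid Z=o,x)-t\,P(U>t\mid Z=1,x)-(1-t)\,P(U>t\mid Z=0,x).$$

**Theorem 2.1.** *If $P$ is generated under Assumption 2.1, the following are equivalent:*

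1. $P\in\mathcal P$.
2. $U\perp Z\mid X$.
3. $M(t,X)=0$ *for all $t$, almost surely.*

**Remark 2.1.** The condition says that, given $X$, the outcomes $S(0)$ and $S(1)$ are equivalent signals about selection in the sense of Blackwell (1953). It is mainly suited to continuous outcomes. If $S$ is binary and the $u_w$ depend on it, the condition forces $\Pr(S(1)=1\mid X)$ to equal $\Pr(S(0)=1\mid X)$ or its complement.

The next result ties adding up to the usual motivation for the model.

**Theorem 2.2.** *Maintain parts 1, 2, and 4 of Assumption 2.1. Let $C$ be any variable such that $W\perp S(w)\mid C,X,G=1$ for each $w$, and put $\Pi=\Pr(W=1\mid C,X,G=1)$. Let $\tau_\Pi$ be the right side of (2.2) for the outcome $Y(0)=Y(1)=\Pi$, on which treatment has no effect. Then*
$$\tau_\Pi\ \ge\ 2\,\mathbb E\Big[\int_0^1|M(t,X)|\,dt\ \Big|\ G=1\Big].$$
*Moreover, $\tau_\Pi=0$ if and only if $U_0=U_1=\Pi$ almost surely given $G=1$. In that case Assumption 2.2 holds.*

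**Remark 2.2.** A researcher who believes that the short-term outcomes remove confounding from every outcome driven by $C$ has therefore assumed adding up. Assumption 2.1 can hold without it, for example if $C$ affects $Y(w)$ only through $S(w)$. Rejecting adding up thus refutes the claim that the short-term outcomes reveal the confounder, but does not refute Assumption 2.1.

## 3. Semiparametric Efficiency

A *path* is a family $P_\delta\in\mathcal P$, $\delta\ge0$, with $P_0=P$ and $P_\delta\ll P$. We require that it be differentiable in quadratic mean at zero and satisfy the bounds of Assumption 2.1 uniformly in $\delta$. The following condition is imposed only at $P$.

**Assumption 3.1** (Continuous Latent Propensity). Given $X=x$, the variable $U$ has a density $f(\cdot\mid x)$ that vanishes outside an open interval $I(x)$ and is bounded away from zero on compact subsets of $I(x)$.

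The density need not be smooth or bounded, and it may vanish at the endpoints. Let $F(\cdot\mid x)$ be its distribution function.

### 3.1. Influence Functions

For a function $\varphi(u,x)$, let $\varphi'$ denote the derivative in $u$, and set
$$A_1\varphi=\varphi-u\varphi',\qquad A_0\varphi=\varphi+(1-u)\varphi'.$$
When $\varphi$ is convex, these are the two payoffs of a proper scoring rule. With $c_w(x)=\int A_w\varphi\,dF(\cdot\mid x)$, define
$$m_\varphi=G\{\varphi'(U,X)-c_0+c_1\}+\omega_1\{A_1\varphi(U,X)-c_1\}-\omega_0\{A_0\varphi(U,X)-c_0\}.\tag{3.1}$$
By Theorem 2.1, any contrast of a function of $U$ across the three values of $Z$ has conditional mean zero. The contrasts (3.1) are special because estimating $u_0$ and $u_1$ has no first-order effect on them.

Adding an affine function of $u$ to $\varphi$ leaves $m_\varphi$ unchanged, so we may normalize $c_0=c_1=0$. Let $\mathcal H$ be the set of normalized $\varphi$ that are locally absolutely continuous in $u$ on $I(x)$ and satisfy $\mathbb E[\varphi(U,X)^2+\varphi'(U,X)^2]<\infty$.

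For $\ell\in L_0^2(P)$, put
$$\ell_z(u,x)=\mathbb E[\ell\mid U=u,Z=z,X=x]-\mathbb E[\ell\mid Z=z,X=x]$$
and $H_z(t,x)=\int_0^t\ell_z(u,x)f(u\mid x)\,du$. Let $\mathcal T$ be the set of $\ell$ such that, almost surely,
$$H_o(t,X)=t\,H_1(t,X)+(1-t)\,H_0(t,X)\quad\text{for all }t.\tag{3.2}$$

**Theorem 3.1.** *Under Assumptions 2.1, 2.2, and 3.1, the set of scores of paths is exactly $\mathcal T$. It is a closed linear space, and $\mathcal T^\perp=\{m_\varphi:\varphi\in\mathcal H\}$. The influence functions for $\tau$ are exactly the functions $\psi-m_\varphi/\pi$ with $\varphi\in\mathcal H$.*

The model is therefore locally overidentified in the sense of Chen and Santos (2018), and $\mathcal T$ has infinite codimension even without covariates.

To select the best influence function, let
$$\nu_w(u,x)=\mathbb E[\mu_w(S,X)\mid U=u,Z=w,X=x]-\bar\mu_w(x)$$
be the centered regression of $Y(w)$ on the latent propensity. Define
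$$J_x(\varphi)=\int\Big\{\frac{(\varphi')^2}{\gamma}+\frac{(\nu_1-A_1\varphi)^2}{\lambda_1}+\frac{(\nu_0-A_0\varphi)^2}{\lambda_0}\Big\}f(u\mid x)\,du.$$

**Theorem 3.2.** *Under Assumptions 2.1, 2.2, and 3.1, the efficient influence function is $\psi^\dagger=\psi-m_{\varphi^\dagger}/\pi$. Here $\varphi^\dagger$ is the unique $\varphi\in\mathcal H$ such that, for almost every $x$ and all $t$,*
$$\int_0^t\Big\{\frac{\varphi'}{\gamma}+t\,\frac{\nu_1-A_1\varphi}{\lambda_1}-(1-t)\,\frac{\nu_0-A_0\varphi}{\lambda_0}\Big\}f(u\mid x)\,du=0.\tag{3.3}$$
*The efficiency bound is*
$$V^\dagger=V^*-\frac1{\pi^2}\max_{\varphi\in\mathcal H}\mathbb E\big[\gamma(X)^2\{J_X(0)-J_X(\varphi)\}\big],\tag{3.4}$$
*and the maximum is attained at $\varphi^\dagger$.*

Equation (3.3) is a Sturm–Liouville problem in integrated form. It is one-dimensional for each $x$, whatever the number of short-term outcomes.

**Corollary 3.1.** *Under the same assumptions, $V^\dagger=V^*$ if and only if, for almost every $x$ and all $t$,*
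$$\frac{t}{\lambda_1}\int_0^t\nu_1f\,du=\frac{1-t}{\lambda_0}\int_0^t\nu_0f\,du.$$
*If $\nu_0=\nu_1$, as under constant treatment effects, then $V^\dagger<V^*$ unless both vanish. In that setting, the gain is strict whenever the covariate-adjusted observational difference in means is biased for $\tau$.*

### 3.2. The Size of the Gain and Experimental Design

In this subsection there are no covariates. We hold the population fixed and vary $\pi$ and the treated share of the experiment, $e=P(W=1\mid G=0)$.

Suppose that $\mu_0(S(0))$ is a function of $U_0$, as it is when $u_0$ is one-to-one, and that $\nu_0$ is Lipschitz. Define $\zeta$ and $\chi$ by
$$\zeta'(u)=\frac{\nu_0'(u)}{1-u},\qquad \mathbb E[\zeta(U)]=0,\qquad \chi=\zeta+\nu_1-\nu_0 .$$
Let $\sigma^2=\mathbb E[(Y-\mu_W)^2/q_W^2\mid G=1]$ and $s^2=\mathbb E[\operatorname{Var}(\mu_1(S(1))\mid U_1)]$. The existing bound is
$$V^*=\frac{\sigma^2}{\pi}+\frac{s^2+\|\nu_1\|^2}{(1-\pi)e}+\frac{\|\nu_0\|^2}{(1-\pi)(1-e)}.$$
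It is minimized by a Neyman allocation, as in the related design problem of Kawato (2026b). The new bound behaves differently.

**Theorem 3.3.** *In this setting, and under Assumptions 2.1, 2.2, and 3.1,*
$$V^\dagger\le\frac{\sigma^2+\|\zeta\|^2}{\pi}+\frac{s^2+\|\chi\|^2}{(1-\pi)e}.\tag{3.5}$$
*Suppose also that $\chi\ne0$, and put*
$$r=\frac{(1-\pi)\|\zeta\|}{\pi\|\chi\|},\qquad \bar u=\sup I,\qquad \Lambda^2=\int_I\frac{F(1-F)}{f}\,du .$$
*If*
$$(r+\bar u)(1-\bar u)+(1+r)\Lambda<(1-\bar u)^2,\tag{3.6}$$
*then $V^\dagger$ is strictly decreasing in $e$ on $(0,1)$. Its limit as $e\to1$ is the right side of (3.5) at $e=1$.*

**Remark 3.1.** The gain is unbounded even in a balanced experiment. Take $s=0$, and let $\nu_1$ and $\nu_0$ be the centered versions of $u^2$ and $(1-u)^2$. Then $\chi=0$. As $\pi\to1$, the bound $V^\dagger$ stays bounded while $V^*$ grows like $1/(1-\pi)$.

**Remark 3.2.** Under constant effects, $\chi=\zeta$ and $r=(1-\pi)/\pi$, so (3.6) does not involve the outcome regression. If $U$ is uniform on $(0.1,0.3)$, then $\Lambda^2=1/150$ and (3.6) holds for every $\pi\ge0.8$.

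For example, take $\pi=0.9$, $s=0$, and $\nu_w(u)=u-0.2$. The best value of $V^*-\sigma^2/\pi$ is $40\operatorname{Var}(U)$, attained at $e=1/2$. By contrast, $V^\dagger-\sigma^2/\pi$ decreases to about $17.5\operatorname{Var}(U)$ as $e\to1$. These are comparisons of asymptotic variances at fixed $e<1$. Some control units are still needed to learn $u_0$.

### 3.3. Three or More Treatments

Now let $W\in\{1,\dots,K\}$, and impose Assumption 2.1 with $K$ arms. With $Q_w=q_w(S(w),X)$, adding up becomes $\sum_wQ_w=1$.

By Lemma A.1, its observable content is that the conditional laws of the $Q_w$ can be coupled so as to sum to one. This property is called joint mixability (Wang and Wang, 2016). With two arms, it determines one law from the other. With more arms, it is much less restrictive.

**Theorem 3.4.** *Let $K\ge3$, and suppose that each $Q_w$ satisfies Assumption 3.1. Suppose also that, given $X$, the pair $(Q_1,Q_2)$ has a density that is positive on a connected open set and zero elsewhere. Then the scores of the model with adding up span a dense subspace of $L_0^2(P)$. Consequently, every parameter has at most one influence function.*

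## 4. Estimation and Testing

We return to two arms. The bound can be attained without estimating $f$ or solving (3.3). We combine cross-fitting (Chernozhukov et al., 2018) with the familiar device of a growing list of moments (e.g., Newey, 1993).

Let $\eta=(\lambda_z,u_w,\mu_w,\bar\mu_w,F)$ collect the nuisance functions. A candidate $\tilde\eta$ is *admissible* if it obeys fixed bounds of the kind in Assumption 2.1 and each $\tilde F(\cdot\mid x)$ is a distribution on $[0,1]$. Define
$$\begin{aligned}d(\tilde\eta,\eta)={}&\sum_z\|\tilde\lambda_z-\lambda_z\|+\|\tilde u_W-u_W\|+\|\tilde\mu_W-\mu_W\|\\&+\sum_w\|\tilde{\bar\mu}_w-\bar\mu_w\|+\Big\|\int_0^1|\tilde F-F|(t\mid X)\,dt\Big\|.\end{aligned}$$

**Assumption 4.1** (Nuisance Rates). The estimators $\hat\eta$ are admissible, and $d(\hat\eta,\eta)=o_P(n^{-1/4}(\log n)^{-1/2})$.

Let $\varphi_1,\varphi_2,\dots$ enumerate the functions $k^{-2}u^k\mathbf 1\{x\in R\}$, where $k\ge2$ and $R$ is a rectangle with rational corners. Write $m_j=m_{\varphi_j}$. Choose any $N_n\to\infty$ with $N_n\le n$. Split the sample into three equal folds, and carry out the following steps for each cyclic ordering of the folds.

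1. Estimate $\eta$ on the first fold, giving plug-in versions $\hat\xi$ and $\hat m_j$.
2. On the second fold, minimize the average of $(\hat\xi-tG-\sum_{j\le N_n}\beta_j\hat m_j)^2$ subject to $|t|+\sum_j|\beta_j|\le\log n$.
3. For each $i$ in the third fold, record $\hat m_{j,i}=\hat m_j(B_i)$ and $\Gamma_i=\hat\xi(B_i)-\sum_j\hat\beta_j\hat m_{j,i}$.

The estimator is $\hat\tau=\sum_i\Gamma_i/\sum_iG_i$.

**Theorem 4.1.** *Under Assumptions 2.1, 2.2, 3.1, and 4.1,*
$$\sqrt n(\hat\tau-\tau)=\frac1{\sqrt n}\sum_{i=1}^n\psi^\dagger(B_i)+o_P(1).$$
*Thus $\hat\tau$ is regular and efficient. The statistic $n\sum_i(\Gamma_i-G_i\hat\tau)^2/(\sum_iG_i)^2$ is consistent for $V^\dagger$.*

The same moments give a test that uses no long-term outcomes. Let
$$T_n=\sum_{j\le N_n}\frac1{j^2}\Big(\frac1{\sqrt n}\sum_{i=1}^n\hat m_{j,i}\Big)^2 .$$
Form $T_n^*$ by multiplying each $\hat m_{j,i}$ by $\epsilon_i$, where the $\epsilon_i$ are independent standard normal variables. Reject when $T_n$ exceeds the $1-\alpha$ quantile of $T_n^*$ given the data.

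**Theorem 4.2.** *Fix $\alpha\in(0,1)$.*

1. *Under the assumptions of Theorem 4.1, the rejection probability tends to $\alpha$.*
2. *Let $P_\delta$ be any family through such a $P$ that is differentiable in quadratic mean with score $\ell\notin\mathcal T$. Under $P_{1/\sqrt n}$, the limiting rejection probability exceeds $\alpha$.*
3. *Suppose that Assumption 2.1 holds but $P\notin\mathcal P$. If $\hat\eta$ is admissible and $\hat\lambda_z,\hat u_w$ are $L^2$-consistent, the rejection probability tends to one.*

**Remark 4.1.** The gain in efficiency comes at the cost of double robustness. The bias of $\hat\tau$ contains a term of order $\|\hat u_W-u_W\|^2$, which an accurate outcome regression does not remove. The guarantees above are also pointwise in $P$.

## 5. Conclusion

Latent unconfoundedness treats the two arms separately, but its usual motivation links them. Imposing that link makes the model testable and lowers the efficiency bound, sometimes enough to change the optimal experiment.

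Two cases remain open. One is a latent propensity with atoms, which includes unconfounded observational data. The other is a multi-arm model with a scalar confounder, in which the scores lie on a curve and Theorem 3.4 does not apply.

## APPENDIX A: PROOFS

By (2.1), an observed law is determined by four *primitives*: the law of $(Z,X)$, the kernels $p_w$, the functions $q_w$, and the law of $Y$ given $(S,W,X,G=1)$. We often suppress $x$.

### A.1. Proof of Theorem 2.1

The first lemma allows any number of arms.

**Lemma A.1.** *Take primitives obeying the bounds in Assumption 2.1. Suppose that there is a vector $(Q_w)_w$ with $\sum_wQ_w=1$ such that, given $X$, each $Q_w$ has the law of $q_w$ under $p_w$. Then these primitives arise from a complete-data law satisfying Assumption 2.1 and adding up.*

*Proof.* Draw $(Z,X)$, and then draw $Q$ from its law given $X$. Independently across $w$, draw $S(w)$ from $p_w$ conditioned on $q_w=Q_w$. Draw $Y(w)$ from the prescribed outcome law at $(S(w),w,X)$. Set $W=Z$ in the experiment. In the observational sample, draw $W$ with probabilities $Q$.

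The potential outcomes are independent of $Z$ given $X$, and $Y(w)$ is independent of everything else given $(S(w),X)$. Finally, $\Pr(W=w\mid S(w),X,G=1)=Q_w=q_w(S(w),X)$. ∎

Let $F_w$ be the law of $U_w$ given $X$, which is also the law of $U$ given $(Z=w,X)$. By (2.1), the law of $U$ given $(Z=o,X)$ is $u\,F_1(du)+(1-u)F_0(du)$. Hence statement 2 is equivalent to $F_1=F_0$. The same formula gives
$$M(t,x)=\int(u-t)_+\,(F_1-F_0)(du\mid x),\tag{A.1}$$
so statement 3 is also equivalent to $F_1=F_0$.

Adding up implies $F_1=F_0$. For the converse, apply Lemma A.1 with $Q_1\sim F_1$ and $Q_0=1-Q_1$. ∎

### A.2. Proof of Theorem 2.2

Work conditionally on $G=1$. By assumption, $\mathbb E[W\mid C,S(w),X]=\Pi$, so $U_w=\mathbb E[\Pi\mid S(w),X]$. Put $v_w=\operatorname{Var}(\Pi\mid S(w),X)$. For the outcome $\Pi$,
$$\mu_1=\frac{\mathbb E[\Pi^2\mid S(1),X]}{U_1}=U_1+\frac{v_1}{U_1},\qquad \mu_0=\frac{\mathbb E[\Pi(1-\Pi)\mid S(0),X]}{1-U_0}=U_0-\frac{v_0}{1-U_0}.$$
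Since $\mathbb E U_1=\mathbb E U_0$, we obtain
$$\tau_\Pi=\mathbb E\Big[\frac{v_1}{U_1}+\frac{v_0}{1-U_0}\Big]\ge\mathbb E[v_0+v_1].$$
This vanishes exactly when $U_0=U_1=\Pi$. Parts 2 and 4 of Assumption 2.1 then extend the equality $U_0=U_1$ to $G=0$.

Next, let $\Delta_w(t)=\mathbb E[(\Pi-t)_+-(U_w-t)_+\mid X]$, which is nonnegative by Jensen's inequality. Because $y^2=2\int_0^1(y-t)_+dt$ on $[0,1]$, we have $\mathbb E[v_w\mid X]=2\int_0^1\Delta_w\,dt$. By (A.1), $\Delta_0+\Delta_1\ge|\Delta_0-\Delta_1|=|M|$. ∎

### A.3. Auxiliary Lemmas

The next two lemmas control the effect of changing the nuisance functions. Constants $C$ depend only on the fixed bounds.

**Lemma A.2.** *Let $P\in\mathcal P$, let $\tilde\eta$ be admissible, and let $|\varphi|,|\varphi'|,|\varphi''|\le1$ on $[0,1]$. Write $\tilde\xi$ and $\tilde m_\varphi$ for the plug-in functions. Then*
$$|\mathbb E\tilde\xi-\pi\tau|+|\mathbb E\tilde m_\varphi|\le C\,d(\tilde\eta,\eta)^2,\qquad\|\tilde\xi-\xi\|+\|\tilde m_\varphi-m_\varphi\|\le C\,d(\tilde\eta,\eta).$$

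*Proof.* We have $(A_1\varphi)'=-u\varphi''$ and $(A_0\varphi)'=(1-u)\varphi''$. Thus $\varphi'$ and the $A_w\varphi$ are bounded and 1-Lipschitz, and $|\tilde c_w-c_w|\le\int|\tilde F-F|\,dt$. This gives the second inequality.

Put $\rho_w=\tilde\gamma\lambda_w/(\gamma\tilde\lambda_w)$. By (2.1), the difference $\mathbb E[\tilde\xi\mid X]/\gamma-(\bar\mu_1-\bar\mu_0)$ equals
$$\sum_w(2w-1)\Big\{\int\Big(\frac{q_w}{\tilde q_w}-1\Big)(\mu_w-\tilde\mu_w)\,dp_w+(\rho_w-1)\Big(\int\tilde\mu_w\,dp_w-\tilde{\bar\mu}_w\Big)\Big\}.$$

For $\tilde m_\varphi$, let $R(u,v)=\varphi(u)-\varphi(v)-(u-v)\varphi'(v)$, so that $|R(u,v)|\le(u-v)^2/2$. Then
$$u\varphi'(v)+A_1\varphi(v)=\varphi(u)-R(u,v)=A_0\varphi(v)-(1-u)\varphi'(v).$$
Combining this identity with (2.1) gives
$$\begin{aligned}\frac{\mathbb E[\tilde m_\varphi\mid X]}{\gamma}={}&\int\varphi\,d(F_1-F_0)\\&+\sum_w(2w-1)\Big\{(\rho_w-1)\Big(\int A_w\varphi(\tilde u_w)\,dp_w-\tilde c_w\Big)-\int R(u_w,\tilde u_w)\,dp_w\Big\}.\end{aligned}\tag{A.2}$$
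Identity (A.2) does not use adding up. When $P\in\mathcal P$, its first term is zero, and
$$\Big|\int A_w\varphi(\tilde u_w)\,dp_w-\tilde c_w\Big|\le\int|\tilde u_w-u_w|\,dp_w+\int|\tilde F-F|\,dt.$$
Every remaining term in both expansions is bounded by products of two errors. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma A.3.** *Along any path, $d(\eta(P),\eta(P_\delta))=O(\delta)$, with norms taken under $P_\delta$.*

*Proof.* Let $h^2=\int(\sqrt{dP_\delta}-\sqrt{dP})^2=O(\delta^2)$. For $|V|\le1$ and a $\sigma$-field $\mathcal G$, put
$$\Delta=\mathbb E_\delta[V\mid\mathcal G]-\mathbb E[V\mid\mathcal G],\qquad R=\Delta\,(V-\mathbb E[V\mid\mathcal G]).$$
Then $\mathbb ER=0$, $\mathbb E_\delta R=\mathbb E_\delta\Delta^2$, and $|R|\le2|\Delta|\le4$. The identity $a-b=2\sqrt a(\sqrt a-\sqrt b)-(\sqrt a-\sqrt b)^2$ yields
$$\mathbb E_\delta\Delta^2\le4h(\mathbb E_\delta\Delta^2)^{1/2}+4h^2.$$
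Hence $(\mathbb E_\delta\Delta^2)^{1/2}\le5h$.

Together with overlap, this controls $\lambda_z$ and $\mu_w$. It also controls $q_w$, which equals $\lambda_w/\gamma$ times the odds of $G=1$ given $(S,W=w,X)$. For $\bar\mu_w$, apply the bound to $\mu_w(S,X)$ given $(Z,X)$, and add the error in $\mu_w$. For $F$, apply it to $\mathbf 1\{U\le t\}$ given $X$, integrate over $t$, and add the error in $u_W$. ∎

The last lemma converts first-order equality of two distributions into exact equality. Call a function $D(t,x)$ *interior* if there is a $c>0$ such that, for almost every $x$, $D(\cdot,x)$ vanishes outside a compact subinterval of $I(x)$ on which $f(\cdot\mid x)\ge c$ almost everywhere. The subinterval may be empty.

**Lemma A.4.** *Let $V$ and $\tilde V$ both have conditional density $f$ given $X$. Let $a,\tilde a,h,\tilde h$ be bounded, with $\mathbb E[a\mid X]=\mathbb E[\tilde a\mid X]=0$. Suppose that*
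$$D(t,X)=\mathbb E[a\mathbf 1\{V\le t\}-\tilde a\mathbf 1\{\tilde V\le t\}\mid X]$$
*is interior and satisfies, almost everywhere,*
$$D(t,X)=f(t\mid X)\big\{\mathbb E[h\mid V=t,X]-\mathbb E[\tilde h\mid\tilde V=t,X]\big\}.\tag{A.3}$$
*Then, for small $\delta$, there is a function $V_\delta$ of $(V,h,X)$ with the following properties.*

1. *Given $X$, the law of $V_\delta$ under the weight $1+\delta a$ equals the law of $\tilde V+\delta\tilde h$ under the weight $1+\delta\tilde a$.*
2. *$\|V_\delta-V\|_\infty=O(\delta)$ and $\|V_\delta-V-\delta h\|=o(\delta)$.*

*Proof.* Let $h_\delta=\delta\lfloor h/\delta\rfloor$. Let $\Phi_\delta$ and $\tilde\Phi_\delta$ be the conditional distribution functions of $V+\delta h_\delta$ and $\tilde V+\delta\tilde h$ under their respective weights. Since $h_\delta$ takes finitely many values, $\Phi_\delta$ is continuous. Therefore
$$V_\delta=\tilde\Phi_\delta^{-1}\big(\Phi_\delta(V+\delta h_\delta)\big)$$
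has property 1. We bound $E_\delta=V_\delta-V-\delta h_\delta$ in two ways.

*Uniform Bound.* Removing the shifts $\delta h_\delta$ and $\delta\tilde h$ changes each quantile function by $O(\delta)$. The two unshifted distribution functions differ by $\delta D$. They agree outside an interval on which both have density at least $c/2$, so their quantile functions differ by at most $2\delta\|D\|_\infty/c$. Thus $\|E_\delta\|_\infty=O(\delta)$.

*Integrated Bound.* Fix $x$, and define
$$L_\delta h(t)=\delta^{-1}\mathbb E[\mathbf 1\{V+\delta h\le t\}-\mathbf 1\{V\le t\}],\qquad Lh(t)=-f(t)\,\mathbb E[h\mid V=t].$$
Both maps are 1-Lipschitz from integrable random variables to $L^1(dt)$.

Suppose that $h$ takes finitely many values $v_k$, and let $f_k$ be the subdensity of $V$ on $\{h=v_k\}$. Then $L_\delta h(t)=-\sum_k\delta^{-1}\int_{t-\delta v_k}^tf_k$. This converges to $Lh$ in $L^1(dt)$ by continuity of translation. The Lipschitz property extends the convergence to $L_\delta h_\delta\to Lh$ for every bounded $h$. It follows that
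$$\delta^{-1}(\Phi_\delta-F)(t)\to\mathbb E[a\mathbf 1\{V\le t\}]+Lh(t)\quad\text{in }L^1(dt).$$
The same argument applies to $\tilde\Phi_\delta$, and the two limits agree by (A.3). Hence
$$\mathbb E[(1+\delta a)|E_\delta|\mid X=x]=\int|\Phi_\delta-\tilde\Phi_\delta|\,dt=o(\delta).$$

The two bounds and dominated convergence give $\mathbb E[E_\delta^2]=o(\delta^2)$. Since $|h_\delta-h|\le\delta$, property 2 follows. ∎

### A.4. Proof of Theorem 3.1

We show that every score lies in $\mathcal T$, construct paths for a dense subset of $\mathcal T$, and then compute the orthogonal complement.

*Necessity.* Since $U\perp Z\mid X$, every $\ell\in L_0^2(P)$ satisfies
$$\mathbb E[m_\varphi\ell\mid X]=\gamma\int\big(\varphi'\ell_o+A_1\varphi\,\ell_1-A_0\varphi\,\ell_0\big)f\,du.\tag{A.4}$$
Let $\varphi$ be a polynomial in $u$ whose coefficients are bounded functions of $x$. Integration by parts turns the right side into
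$$-\gamma\int_0^1\varphi''(t)\{H_o-tH_1-(1-t)H_0\}\,dt.$$
Thus $\mathcal T$ is the orthogonal complement of these $m_\varphi$, and so it is closed and linear.

Now take a path with score $\ell$. Apply Lemma A.2 with true law $P_\delta$ and candidate $\eta(P)$, rescaling $\varphi$ if necessary. By Lemma A.3,
$$\mathbb E_\delta[m_\varphi]=O(\delta^2),\qquad\mathbb E_\delta[\xi-G\tau]=\pi_\delta(\tau_\delta-\tau)+O(\delta^2).$$
Both integrands are bounded, so we may differentiate at zero. The first equation gives $\mathbb E[m_\varphi\ell]=0$, and hence $\ell\in\mathcal T$. The second confirms that $\psi$ is an influence function.

*Components of a Score.* Given $\ell\in L_0^2(P)$, let $\ell^{ZX}=\mathbb E[\ell\mid Z,X]$ and $\ell^Y=\ell-\mathbb E[\ell\mid S,W,G,X]$. There are unique square-integrable functions $a_w$ and $k_w$, with $\int a_w\,dp_w=0$, such that
$$\ell=\ell^{ZX}+\ell^Y+a_W(S,X)+G\,\frac{k_W(S,X)}{q_W(S,X)}.\tag{A.5}$$

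Multiply the law of $(Z,X)$ by $1+\delta\ell^{ZX}$, the outcome law by $1+\delta\ell^Y$, and $p_w$ by $1+\delta a_w$. Replace $q_w$ by $q_w^\delta$. Provided that the new primitives define a probability law, its likelihood ratio is
$$(1+\delta\ell^{ZX})(1+\delta\ell^Y)(1+\delta a_W)(q_W^\delta/q_W)^G.$$
Suppose that the components are bounded, that $q_w^\delta-q_w=O(\delta)$ uniformly, and that $q_w^\delta-q_w=\delta k_w+o(\delta)$ in $L^2$. Then this family is differentiable in quadratic mean with score (A.5).

Put $h_1=k_1$, $h_0=-k_0$, and $\bar h_w(u,x)=\mathbb E[h_w(S(w),X)\mid U_w=u,X=x]$. By (2.1), $\ell_w$ is the corresponding conditional mean of $a_w$, and
$$\ell_o=u\ell_1+(1-u)\ell_0+\bar h_1-\bar h_0 .$$
Both sides of (3.2) are absolutely continuous and vanish at zero. Differentiating shows that $\ell\in\mathcal T$ if and only if
$$D:=H_1-H_0=f\,(\bar h_1-\bar h_0)\quad\text{almost everywhere}.\tag{A.6}$$

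*Construction of Paths.* Take bounded components that satisfy (A.6) with $D$ interior. Apply Lemma A.4 with $(V,a,h)=(U_1,a_1,h_1)$ and $(\tilde V,\tilde a,\tilde h)=(U_0,a_0,h_0)$. Set $u_1^\delta=V_\delta$ and $u_0^\delta=u_0+\delta h_0$.

These functions have the same conditional law under the perturbed $p_1$ and $p_0$. By Lemma A.1, the perturbed primitives define a law in $\mathcal P$. We have therefore built a path with score (A.5). Let $\mathcal T_0$ denote the set of these scores.

*Approximation.* Let $\ell\in\mathcal T$. Subtract $(D'/f)(u_1)$ from $a_1$ and $(D/f)(u_1)$ from $h_1$. What remains of each pair $(a_0,a_1)$ and $(h_0,h_1)$ is a common function of $(u_w,x)$ plus residuals with conditional mean zero given $(U_w,X)$. Truncating and recentering these pieces, together with $\ell^{ZX}$ and $\ell^Y$, gives bounded approximations of the same form.

It remains to approximate $D$ in the squared norm $\mathbb E\int_{I(X)}\{D^2+(D')^2\}/f\,du$ by interior functions for which $D'/f$ is bounded. For such functions $D/f$ is also bounded. We use three steps.

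1. Replace $D$ by $\operatorname{sign}(D)(|D|-\kappa)_+$. This converges as $\kappa\downarrow0$ by dominated convergence, because $D'=0$ almost everywhere on $\{D=0\}$. Since $D$ is continuous and vanishes off $I(x)$, the new function vanishes outside a compact interval $I_\kappa(x)\subset I(x)$.
2. Set the function to zero at every $x$ for which $f\ge1/j$ fails on a subset of $I_\kappa(x)$ of positive measure. This converges as $j\to\infty$ by Assumption 3.1.
3. Truncate $b=D'/f$ and recenter it on $I_\kappa(x)$, obtaining bounded $b_N\to b$ in $L^2$. Then $D_N(t)=\int_0^tb_Nf$ is interior, and $\int(D_N-D)^2/f\le j\int(b_N-b)^2f$.

Thus $\mathcal T_0$ is dense in $\mathcal T$. Choose $\ell^{(j)}\in\mathcal T_0$ converging to $\ell$. Choose $\delta_j\downarrow0$ so that, for $\delta\le\delta_j$, the $j$th path has overlap constant $\varepsilon/2$ and quadratic-mean remainder of norm at most $\delta/j$. Using the $j$th path on $(\delta_{j+1},\delta_j]$ gives a path with score $\ell$.

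*The Orthogonal Complement.* For $\varphi\in\mathcal H$ and $\ell\in\mathcal T_0$, equations (A.4) and (A.6) give
$$\mathbb E[m_\varphi\ell\mid X]=\gamma\int(\varphi'D+\varphi D')\,du=0,$$
because $D$ has compact support in $I(X)$. Hence $m_\varphi\in\mathcal T^\perp$.

We have $\varphi=(1-u)A_1\varphi+uA_0\varphi$ and $\varphi'=A_0\varphi-A_1\varphi$. On $\mathcal H$, the quantity $\|m_\varphi\|^2$ is therefore equivalent to $\mathbb E[\varphi^2+(\varphi')^2]$. The space $\mathcal H$ is complete in this norm. Indeed, by Assumption 3.1, a Cauchy sequence has a subsequence that, for almost every $x$, converges in the ordinary Sobolev norm on compact subsets of $I(x)$.

The set $\{m_\varphi:\varphi\in\mathcal H\}$ is thus closed. It contains the polynomial moments, which are dense in $\mathcal T^\perp$ by the first step, so it equals $\mathcal T^\perp$. The influence functions are then $\psi+\mathcal T^\perp$. ∎

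### A.5. Proof of Theorem 3.2 and Corollary 3.1

The efficient influence function is the unique influence function in $\mathcal T$, and it has the smallest variance. Since $\mathcal T$ is linear, that variance is the bound in the convolution theorem (van der Vaart, 1998, Theorem 25.20).

For $\ell=\psi-m_\varphi/\pi$ with $\varphi\in\mathcal H$, we compute
$$\ell_o=-\frac{\varphi'}{\pi},\qquad\ell_1=\frac{\gamma(\nu_1-A_1\varphi)}{\pi\lambda_1},\qquad\ell_0=-\frac{\gamma(\nu_0-A_0\varphi)}{\pi\lambda_0}.$$
Substituting these into (3.2) gives (3.3). Uniqueness follows because $\varphi\mapsto m_\varphi$ is injective on $\mathcal H$.

The variable $\ell_Z(U,X)$ has second moment $\mathbb E[\gamma^2J_X(\varphi)]/\pi^2$. The remainder $\ell-\ell_Z(U,X)$ is orthogonal to it and does not depend on $\varphi$. This proves (3.4).

Equality $V^\dagger=V^*$ holds exactly when $\varphi=0$ solves (3.3), which is the condition in the corollary. If $\nu_0=\nu_1=\nu$, that condition forces $\int_0^t\nu f=0$ for all but one value of $t$. Hence $\nu=0$.

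Finally, the bias of the observational mean in arm $w$, given $X$, is
$$(2w-1)\operatorname{Cov}(U,\nu_w(U,X)\mid X)\big/P(W=w\mid X,G=1).$$
It vanishes when $\nu_w=0$. ∎

### A.6. Proof of Theorem 3.3

Here $\gamma=\pi$, $\lambda_1=(1-\pi)e$, and $\lambda_0=(1-\pi)(1-e)$. By (3.4),
$$V^\dagger=\sigma^2/\pi+s^2/\lambda_1+j(e),\qquad j(e)=\min_{\varphi\in\mathcal H}J(\varphi).$$
Choose $\varphi^\circ\in\mathcal H$ with second derivative $\nu_0'/(1-u)$. Then $(\varphi^\circ)'=\zeta$, $A_0\varphi^\circ=\nu_0$, and $\nu_1-A_1\varphi^\circ=\chi$. This proves (3.5), and it shows that
$$\limsup_{e\to1}j(e)\le j_1:=\|\zeta\|^2/\pi+\|\chi\|^2/(1-\pi).$$

For a lower bound, set $\ell_o=-\zeta/\pi$ and $\ell_1=\chi/(1-\pi)$, so that $\|\ell_o\|=r\|\ell_1\|$. Define $H_0=(H_o-tH_1)/(1-t)$, which vanishes at both ends of $I$. Its derivative is $\ell_0f$, where
$$\ell_0=\frac{\ell_o-u\ell_1}{1-u}+\frac{H_o-H_1}{(1-u)^2f}.$$
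For $z\in\{o,1\}$, we have $H_z(t)=\operatorname{Cov}(\ell_z(U),\mathbf 1\{U\le t\})$, so $\|H_z/f\|\le\Lambda\|\ell_z\|$. By (3.6),
$$\|\ell_0\|\le\Big\{\frac{r+\bar u}{1-\bar u}+\frac{(1+r)\Lambda}{(1-\bar u)^2}\Big\}\|\ell_1\|<\|\ell_1\|.$$

By construction, $\ell_Z(U)\in\mathcal T$. Theorem 3.1 and (A.4) then imply that
$$\int\{-\varphi'\ell_o+(\nu_1-A_1\varphi)\ell_1-(\nu_0-A_0\varphi)\ell_0\}f\,du$$
does not depend on $\varphi$. At $\varphi^\circ$ it equals $j_1$. Applying $y^2/\lambda\ge2yv-\lambda v^2$ to each term of $J$ gives
$$j(e)\ge2j_1-\sum_z\lambda_z\|\ell_z\|^2=j_1+\lambda_0\big(\|\ell_1\|^2-\|\ell_0\|^2\big)>j_1 .$$
Thus $j(e)\to j_1$ as $e\to1$.

The criterion $J$ is jointly convex in $(\varphi,e)$, so $j$ is convex. A convex function on $(0,1)$ that lies strictly above its limit at one is strictly decreasing. The term $s^2/\lambda_1$ is nonincreasing in $e$, which completes the proof. ∎

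### A.7. Proof of Theorem 3.4

Let $g\in L_0^2(P)$ be orthogonal to every score. The components $\ell^{ZX}$ and $\ell^Y$ are unrestricted. Hence $g$ is a function of $(S,W,G,X)$ with $\mathbb E[g\mid Z,X]=0$.

Write $g=\beta_W(S,X)/\gamma$ on $\{G=1\}$ and $g=\alpha_W(S,X)/\lambda_W$ on $\{G=0\}$. Orthogonality to a score of the form (A.5) reads
$$\sum_w\mathbb E\int\{\alpha_wa_w+\beta_w(q_wa_w+k_w)\}\,dp_w=0.\tag{A.7}$$

*Moving the Scores.* Let $v_w(Q,X)$ be bounded with $\sum_wv_w=0$. Let $k_w$ be bounded with $\mathbb E[k_w\mid Q_w,X]=\mathbb E[v_w\mid Q_w,X]$. Apply Lemma A.4 with $a=\tilde a=0$, $h=k_w$, and $\tilde h=v_w$. It gives functions $q_w^\delta$ with the conditional laws of $Q_w+\delta v_w$. These variables sum to one, so Lemma A.1 gives a path with components $a_w=0$ and $k_w$.

Taking $v=0$ in (A.7) shows that each $\beta_w$ is a function of $(Q_w,X)$. Taking $v_1=-v_w$ arbitrary, with the other coordinates zero, then shows that $\beta_1(Q_1,X)=\beta_w(Q_w,X)$ almost surely.

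Fix $x$ and take $w=2$. By Fubini's theorem, both functions are almost everywhere constant on each open rectangle in the set where $(Q_1,Q_2)$ has positive density. That set is connected, so the constants agree. Hence all $\beta_w$ equal a single function of $X$.

*Reweighting One Arm.* Fix $w$, and let $f_w$ be the conditional density of $Q_w$. Take a bounded $a_w$ with conditional mean zero such that $D(t,X)=\mathbb E[a_w\mathbf 1\{Q_w\le t\}\mid X]$ is interior. Put $k_w=(D/f_w)(q_w)$.

Lemma A.4, with $\tilde a=\tilde h=0$, gives a perturbation that leaves the conditional law of $Q_w$ unchanged. By Lemma A.1, it defines a path. Since
$$\int(q_wa_w+k_w)\,dp_w=\int(tD'+D)\,dt=0,$$
equation (A.7) reduces to $\mathbb E\int\alpha_wa_w\,dp_w=0$.

Such $a_w$ are dense among functions with conditional mean zero. To see this, truncate a given function, restrict it to the event that $Q_w$ lies between its conditional $1/j$ and $1-1/j$ quantiles, and recenter it on that event. Then set it to zero at those $x$ for which the essential infimum of $f_w$ on this interval is below $c$. Let $c\downarrow0$ and then $j\to\infty$.

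Therefore $\alpha_w$ depends only on $X$. So $g$ is a function of $(Z,X)$, and hence $g=0$. ∎

### A.8. Proof of Theorem 4.1

The $m_j$ span a dense subspace of $\mathcal T^\perp$, because the polynomial moments do and indicators of rational rectangles span a dense subspace of $L^2(P_X)$. The variable $G$, the function $\psi^\dagger$, and the space $\mathcal T^\perp$ are mutually orthogonal. Hence
$$\Big\|\xi-tG-\sum_j\beta_jm_j\Big\|^2=\pi^2V^\dagger+\pi(t-\tau)^2+\Big\|\sum_j\beta_jm_j-m_{\varphi^\dagger}\Big\|^2.\tag{A.8}$$

Condition on the first fold. Apply Hoeffding's inequality and a union bound to the pairwise products of $\hat\xi$, $G$, and the $\hat m_j$, all of which are uniformly bounded. Together with Lemma A.2, this shows that the empirical criterion differs from (A.8), uniformly on the constraint set, by
$$O_P\Big((\log n)^2\big\{\sqrt{(\log n)/n}+d(\hat\eta,\eta)\big\}\Big)=o_P(1).$$
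Each fixed $(\tau,\beta)$ with finite support is eventually feasible. Therefore $\|\sum_j\hat\beta_jm_j-m_{\varphi^\dagger}\|=o_P(1)$.

Let $\Delta=\hat\xi-\sum_j\hat\beta_j\hat m_j-(\xi-m_{\varphi^\dagger})$. Conditionally on the first two folds, Lemma A.2 gives $\|\Delta\|=o_P(1)$ and
$$|\mathbb E\Delta|\le C(1+\log n)\,d(\hat\eta,\eta)^2=o_P(n^{-1/2}).$$
By Chebyshev's inequality, the average of $\Delta$ over the third fold is $o_P(n^{-1/2})$. Summing over the three orderings gives
$$n^{-1/2}\sum_i(\Gamma_i-G_i\tau)=\pi\,n^{-1/2}\sum_i\psi^\dagger(B_i)+o_P(1).$$
Dividing by $n^{-1}\sum_iG_i$ proves the expansion. Regularity follows from Le Cam's third lemma. By Markov's inequality, the sample average of $\Delta^2$ is $o_P(1)$, which gives consistency of the variance estimator. ∎

### A.9. Proof of Theorem 4.2

Regard $\mathbf m=(m_j/j)_{j\ge1}$ as a bounded random element of the space of square-summable sequences, with norm $|\cdot|$. Let $\hat{\mathbf m}$ be its estimate, with zeros after coordinate $N_n$.

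*Size.* By Lemma A.2, $\mathbb E|\hat{\mathbf m}-\mathbf m|^2=o_P(1)$ and $|\mathbb E\hat{\mathbf m}|=o_P(n^{-1/2})$, conditionally on the nuisance fold. Chebyshev's inequality and the Hilbert space central limit theorem give
$$n^{-1/2}\sum_i\hat{\mathbf m}_i=n^{-1/2}\sum_i\mathbf m_i+o_P(1)\rightsquigarrow\mathbb G,$$
where $\mathbb G$ is centered Gaussian and is nonzero by Assumption 3.1.

The multiplier sum is conditionally Gaussian. Its finite-dimensional covariances converge to those of $\mathbb G$, and its coordinates beyond $N$ have total variance $O(1/N)$. It therefore has the same limit, conditionally in probability. The distribution function of $|\mathbb G|^2$ is continuous and strictly increasing on $(0,\infty)$. Hence the critical value converges to its $1-\alpha$ quantile $c_\alpha$, which proves part 1.

*Local Power.* By contiguity and Le Cam's third lemma, the limit becomes $\mathbb G+\theta$, where $\theta=\mathbb E[\mathbf m\ell]$. This vector is nonzero because $\ell\notin\mathcal T$.

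In an eigenbasis of the covariance operator,
$$|\mathbb G+\theta|^2=\sum_k(\sigma_k\epsilon_k+\theta_k)^2,$$
and $\theta_k=0$ whenever $\sigma_k=0$. Each term stochastically dominates its central version. For some $k$ with $\theta_k\neq0$, the dominance is strict at every positive threshold. The sum of the other central terms is below $c_\alpha$ with positive probability. Thus $\Pr(|\mathbb G+\theta|^2>c_\alpha)>\alpha$.

*Consistency.* If $P\notin\mathcal P$, then $F_1\ne F_0$ with positive probability. Moments of order at least two determine a distribution on $[\varepsilon,1-\varepsilon]$. Hence $\mathbb E[\gamma\int\varphi_j\,d(F_1-F_0)]\ne0$ for some $j$.

By (A.2), $n^{-1}\sum_i\hat m_{j,i}$ converges in probability to this number, so $T_n\to\infty$ in probability. The conditional mean of $T_n^*$ is bounded, so the critical value is bounded by Markov's inequality. ∎
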